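# A $d^{2/7-\delta}$ Oracle Lower Bound for Overdetermined $\ell_\infty$-Regression and Quasi-Self-Concordant Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $\|Ax-b\|_\infty$, or $\sum_i f((Ax-b)_i)$ for a quasi-self-concordant $f$, when $A\in\mathbb R^{n\times d}$ is accessed only through matrix-vector products and an exact solver for systems in $A^\top DA$. Ene, Nguyen and Vladu use $\widetilde O(d^{1/3})$ such calls for a constant approximation to the first problem, and for each trust-region step on the second. We show that, for every fixed $\delta>0$, randomized algorithms need $d^{2/7-\delta}$ calls for both problems, on instances with $n=d^{O(1/\delta)}$ rows. This holds for every constant approximation factor in the first problem, and for $f=\cosh$ with a level set of logarithmic diameter in the second. In this model, the exponent $1/3$ can therefore be lowered by at most $1/21$.

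## 1 Introduction

Many algorithms for regression reduce the problem to a short sequence of weighted least squares problems. In the overdetermined regime $n\gg d$, Lewis weights make the length of this sequence almost independent of $n$ [JLS22]. Ene, Nguyen and Vladu [ENV25] apply this idea to $\ell_\infty$-regression and to
$$\min_{x\in\mathbb R^d}\ h(x):=\sum_{i=1}^n f((Ax-b)_i),\tag{1}$$
where $f$ is $C$-quasi-self-concordant (QSC), meaning $|f'''|\le Cf''$. They obtain a constant approximation for $\ell_\infty$-regression with $\widetilde O(d^{1/3})$ linear system solves. They solve (1) to high precision with $\widetilde O(CR\,d^{1/3})$ solves, where $R$ bounds $\|Ax-Ax^*\|_\infty$ on the level set of the initial point.

The cube root goes back to the maximum flow algorithm of [CKM+11]. It comes from balancing two kinds of steps in one particular method, and this does not explain whether a randomized algorithm could do much better with the same solver. We ask:

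*How far below $d^{1/3}$ can a randomized algorithm go, given exact linear system solves?*

We show that it cannot go polynomially below $d^{2/7}$.

### 1.1 Our contributions

An algorithm knows all problem data except the matrix $A$, which has full column rank. It accesses $A$ through adaptive *calls* of three types:

1. a *right product* $x\mapsto Ax$;
2. a batch of at most $d^2$ *left products* $y\mapsto A^\top y$;
3. a *solve* $(D,c)\mapsto(A^\top DA)^{-1}c$, where $D\in\mathbb R^{n\times n}$ is positive definite.

We refer to the first two types as *product calls*. All answers are exact, and arbitrary measurable computation between calls is free. The algorithms of [ENV25], including their computation of Lewis weights, fit this model with $O(1)$ calls per solve.

**Theorem 1.1.** *Fix $\delta\in(0,1/4)$, let $d$ be sufficiently large, and let $T\ge1$. There are $n\le d^{17+7/\delta}$ and a distribution on $A\in\mathbb R^{n\times d}$ such that, for $b=e_1$, the output $x$ of any randomized algorithm making at most $T$ calls satisfies*
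$$\|Ax-b\|_\infty\ \ge\ \frac{d^{1/2-\delta}}{T^{7/4}}\ \min_{x'}\|Ax'-b\|_\infty$$
*with probability at least $1-d^{-1/2}$. In particular, if $T\le d^{2/7-\delta}$, the ratio is at least $d^{3\delta/4}$.*

**Theorem 1.2.** *Fix $\delta\in(0,1/4)$ and let $d$ be sufficiently large. There is $n=d^{O(1/\delta)}$ with the following property. Consider the instances of (1) with the $1$-QSC function $f=\cosh$, $R=6\ln(4n)$, and an initial point satisfying $h(x^{(0)})\le16n^3$. Any randomized algorithm that solves each of them to additive error $1$ with probability at least $2/3$ makes more than $d^{2/7-\delta}$ calls in the worst case.*

**Comparison to prior works:** We know of no published polynomial lower bound for these problems when the algorithm has an exact solver for $A^\top DA$. Our theorems place the optimal exponent of $d$ in $[2/7,1/3]$. They need no span assumption, and $D$ may be non-diagonal and arbitrarily ill-conditioned. The instances have no affine constraints.

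**Further extensions:** A $2$-approximation in $\ell_p$ is a $2n^{1/p}$-approximation in $\ell_\infty$. Hence the bound $d^{2/7-\delta}$ also holds for $2$-approximate $\ell_p$-regression, once $p$ exceeds a constant depending on $\delta$.

**Limitations:** We do not close the gap between $2/7$ and $1/3$, and we do not address the dependence on high accuracy or on large $CR$. The number of rows is a large polynomial in $d$. The theorems bound calls and not running time. Each right-hand side of a solve is charged, as is each adaptive batch of row reads.

### 1.2 Related work

Cube-root upper bounds appear in [CKM+11, EV19, CJJ+20, ABS21, JLS22, ENV25]. The closest lower bounds are of two kinds.

The first kind concerns general convex functions accessed through a ball oracle [CJJ+20] or a proximal oracle [ABJS24]. These bounds limit a particular reduction, and do not apply to algorithms that reweight the rows of $A$ freely.

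The second kind allows only matrix-vector products. Kornowski and Shamir [KS24] prove a deterministic $\widetilde\Omega(\varepsilon^{-2/3})$ bound for matrix games, which is matched in [KOS26]. Wu and Fang [WF26] prove bounds for randomized algorithms on these games, and [BHSW20, DEM26] do so for linear systems. None of these models provides a solver.

We use several existing ideas. Chains of hidden random vectors are standard in oracle lower bounds [Nem94, BJL+19], as is the conditioning of a Gaussian matrix on adaptive products [SER18, BHSW20]. We hide a planted row by the usual second moment method. Our simulation of the solver uses sketch-based preconditioning [RT08] and Powell's symmetric rank-two update [Pow70].

### 1.3 Overview of our approach

We give an informal account that ignores $d^{O(\delta)}$ factors. Suppose that $A$ has many random rows, among which we hide a chain $a_j=v_j-v_{j-1}$ of length $k$, with Gaussian $v_j$. We ask for $\langle v_0,x\rangle\approx1$. The point $\frac1d\sum_jv_j$ has residual about $\sqrt{k/d}$, while a point uncorrelated with the end of the chain has residual at least $1/k$. This suggests a bound of $k=d^{1/3}$. However, consecutive rows of the chain have constant correlation, so a few products with random vectors reveal the whole chain.

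We therefore add *masks*. A mask is noise from a low-dimensional subspace. We include a basis of the subspace among the rows, so that a solution cannot use the noise to escape the chain constraints.

An algorithm that learns which mask is in use can query orthogonally to it, so we renew masks at every time scale. The mask renewed every $t$ steps has variance about $\sqrt t$, which hides the correlation from about $t$ queries. Its dimension is about $\sqrt{kt}$, which prevents the older queries from being used to cancel it. The largest mask raises the optimum to $k^{3/4}/\sqrt d$. This is below $1/k$ as long as $k\ll d^{2/7}$.

It remains to handle exact solves, whose low-order digits depend on every row. After a tiny Gaussian perturbation of $A$, each system contains an independent Wishart summand. We solve the system approximately using products, and absorb the error into that summand. The approximate answer then becomes exact for a matrix with almost the same distribution.

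## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The orthogonal projector onto a subspace $X$ is $P_X$. A *Gaussian matrix* has independent $N(0,1)$ entries. Constants in $O(\cdot)$ may depend on $\delta$, and $d$ is always sufficiently large.

**Concentration.** For $N\ge p$, the singular values of an $N\times p$ Gaussian matrix lie in $\sqrt N\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$. We also use the following facts.

**Fact 2.1** (from [KL17]). *There is an absolute $c_0>0$ such that the following holds. If $\Gamma\in\mathbb R^{r\times d}$ is Gaussian, $\|Q\|\le1$ and $\|Q\|_F^2\le c_0r$, then $\|Q^\top(\Gamma^\top\Gamma/r-I)Q\|\le1/4$ with probability at least $1-3e^{-c_0r}$.*

**Fact 2.2** (VC inequality [Ver18, §8.3] with bounded differences). *Consider the subsets of $\mathbb R^p$ defined by at most three polynomial inequalities of degree at most two. They have VC dimension $O(p^2)$. For $N$ i.i.d. samples, with probability at least $1-e^{-2Nt^2}$, the empirical measure of every such set is within $O(p/\sqrt N)+t$ of its true measure.*

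**Adaptive products.** Suppose that a Gaussian matrix $Z\in\mathbb R^{N\times p}$, with rows $z_i$, is multiplied by adaptively chosen right and left vectors. Let $P$ and $\Pi$ project onto the spans of the right and left vectors, respectively. Let $\Psi=\Pi Z(I-P)$. Its rows satisfy $|\psi_i|\le\sqrt{\Pi_{ii}}\,\|\Psi\|_F$.

**Lemma 2.3.**

(a) *Given the answers, $Z$ is distributed as $ZP+\Psi+(I-\Pi)Z'(I-P)$, with $Z'$ a fresh Gaussian matrix. Several independent matrices probed in this way remain conditionally independent.*

(b) *If at most $r$ left vectors are used, then $\mathbb E\|\Psi\|_F^2\le pr$.*

(c) *For fixed $i$ and $w$, the law of the answers on $Z-e_iw^\top$ has the following density with respect to their law on $Z$:*
$$\exp\Big(-\langle Pz_i+\psi_i,w\rangle-\tfrac12|Pw|^2-\tfrac12\Pi_{ii}|(I-P)w|^2\Big).$$

*Proof.* Given the past, a new product reveals a fixed orthogonal projection of $(I-\Pi)Z(I-P)$, which is independent of the complementary projection. This gives (a) by induction.

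For (b), orthonormalize the left vectors in order. Each such vector $y$ contributes $|(I-P)Z^\top y|^2$. This has conditional mean at most $p$ when $y$ is queried, and it can only decrease afterwards.

For (c), use (a) to compute the conditional expectation of $\exp(-\langle z_i,w\rangle-|w|^2/2)$. ∎

## 3 Lower Bound for $\ell_\infty$-Regression

### 3.1 Construction

We may assume $T^{7/4}\le d^{1/2-\delta}$, since otherwise Theorem 1.1 is trivial. Let $\beta=\lceil d^{\delta/6}\rceil$, and let $L$ be the least integer with $k:=\beta^{2L}\ge T\log^2d$. Then
$$k\le\beta^2T\log^2d\le d^{2/7},\qquad 1\le L\le1/\delta.$$
Set
$$t_l=\beta^{2l},\quad\mu_l=\beta^{l+2},\quad r_l=\beta^{L+l+2},\quad\sigma=\beta^{(L+1)/2},\quad F=d^7,\quad N=d^{16}.$$

**Masks.** For each level $l\in\{0,\dots,L-1\}$ and each $\nu\in[F]$, draw a Gaussian matrix $\Gamma_{l,\nu}\in\mathbb R^{r_l\times d}$. For $u=(u_0,\dots,u_{L-1})\in[F]^L$, define
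$$\Phi_u=\Big[\,I_d,\ \sqrt{\mu_0/r_0}\,\Gamma_{0,u_0}^\top,\ \dots,\ \sqrt{\mu_{L-1}/r_{L-1}}\,\Gamma_{L-1,u_{L-1}}^\top\Big],\qquad\Sigma_u=\Phi_u\Phi_u^\top.$$
The matrix $\Phi_u$ has $p=d+\sum_lr_l\le2d$ columns.

**Windows.** At level $l$, divide the *steps* $1,\dots,k$ into consecutive *windows* of length $t_l$. Give each window an independent uniform label in $[F]$. Let $u(j)\in[F]^L$ list the labels of the windows that contain step $j$.

**The matrix.** Fix $v_0\in\mathbb R^d$ with $|v_0|=\sqrt d$. For all $j\in[k]$ and $u\in[F]^L$, draw a Gaussian matrix $Z_{j,u}\in\mathbb R^{N\times p}$. Stack the row $v_0^\top$, all matrices $\sigma\Gamma_{l,\nu}$, and all *blocks* $Z_{j,u}\Phi_u^\top$.

For $j=1,\dots,k-1$, we *plant step $j$* as follows. Choose $i_j\in[N]$ uniformly. Write row $i_j$ of $Z_{j,u(j)}$ as $(v_j,c_{j,0},\dots,c_{j,L-1})$, with $v_j\in\mathbb R^d$ and $c_{j,l}\in\mathbb R^{r_l}$. Subtract $v_{j-1}$ from row $i_j$ of the block $(j,u(j))$. That row becomes
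$$a_j=v_j-v_{j-1}+q_j,\qquad q_j=\sum_l\sqrt{\mu_l/r_l}\,\Gamma_{l,u_l(j)}^\top c_{j,l}.\tag{2}$$

Call the resulting matrix $A_0$. Its number of rows satisfies $d^{16}\le n\le d^{7L+17}$. The hard instance is $A=A_0+E/n$, where $E$ is an independent Gaussian matrix.

### 3.2 Analysis

Write $\lambda(x)=\|A_0x-e_1\|_\infty$. The following three lemmas are proved in Appendices A, B and C, respectively.

**Lemma 3.1.** *With probability $1-O(1/d)$, the following hold.*

(a) *$\|A_0\|\le n$.*

(b) *Some $\bar x$ with $|\bar x|\le1$ has $\lambda(\bar x)=O(\sigma\sqrt{k/d}\,\log d)$.*

(c) *Every $x$ satisfies $|x|\le\|x\|_{\Sigma_{u(k)}}\le2\lambda(x)$ and $1\le|\langle v_{k-1},x\rangle|+O(k\beta^{3/2})\lambda(x)$.*

**Lemma 3.2.** *If a randomized algorithm makes at most $k-2$ product calls to $A_0$ and no solves, then with probability $1-O(k/d)$ its output satisfies $\lambda(x)=\Omega(1/(k\beta^{3/2}))$.*

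**Lemma 3.3.** *Let $d^{16}\le n\le d^{O(1)}$ and $T\le d^{1/3}$. Every algorithm making $T$ calls has a randomized simulator that makes $O(T\log n)$ product calls and no solves, with the following guarantee. For every fixed $A_0\in\mathbb R^{n\times d}$ with $\|A_0\|\le n$, the simulator's output on $A_0$ is within total variation distance $1/d$ of the algorithm's output on $A_0+E/n$, where $E$ is Gaussian.*

*Proof of Theorem 1.1.* The simulator makes $O(T\log n)\le k-2$ calls. By the three lemmas, with probability $1-O(k/d)$, the conclusions of Lemma 3.1 hold and the algorithm's output on $A$ satisfies $\lambda(x)=\Omega(1/(k\beta^{3/2}))$.

With probability $1-e^{-\Omega(d)}$, all rows of $E/n$ have norm at most $d^{-2}$. Then $\|Ax-e_1\|_\infty\ge\lambda(x)/2$ by Lemma 3.1(c), and $\|A\bar x-e_1\|_\infty\le\lambda(\bar x)+d^{-2}$. Since $\sigma=k^{1/4}\beta^{1/2}$, the approximation ratio is
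$$\Omega\Big(\frac{\sqrt d}{k^{7/4}\beta^2\log d}\Big)=\Omega\Big(\frac{\sqrt d}{T^{7/4}\beta^{11/2}\log^{9/2}d}\Big)\ge\frac{d^{1/2-\delta}}{T^{7/4}}.$$
The failure probability is $O(k/d)\le d^{-1/2}$. ∎

## 4 Lower Bound for Quasi-Self-Concordant Optimization

We reduce $\ell_\infty$-regression to $O(\log n)$ instances of (1) with logarithmic diameter.

*Proof of Theorem 1.2.* Take the instance of Theorem 1.1 with parameter $\delta/2$ and $T=\lfloor d^{2/7-\delta/2}\rfloor$, and let $\mathrm{OPT}$ be its optimal value. Suppose that some QSC algorithm has the stated guarantee with at most $d^{2/7-\delta}$ calls.

Given a point $x^{(0)}$ with $\rho=\|Ax^{(0)}-b\|_\infty$, set $\gamma=2\ln(4n)/\rho$ and
$$h(x)=\sum_i\cosh(\gamma(Ax-b)_i).$$
Calls to $\gamma A$ can be answered by calls to $A$. For all $x$,
$$\tfrac12e^{\gamma\|Ax-b\|_\infty}\le h(x)\le ne^{\gamma\|Ax-b\|_\infty}.$$
Hence $h(x^{(0)})\le16n^3$, and $\gamma\|Ax-b\|_\infty\le3\ln(4n)$ on the level set of $x^{(0)}$. So $R=6\ln(4n)$ is valid. A solution with additive error $1$ has $h(x)\le2ne^{\gamma\mathrm{OPT}}$, and therefore
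$$\|Ax-b\|_\infty\le\mathrm{OPT}+\rho/2.$$

Start from the least squares solution, for which $\rho\le\sqrt n\,\mathrm{OPT}$. Repeat the step above $O(\log n)$ times, always keeping the best point found. Each successful run at least halves the positive part of $\rho-2\,\mathrm{OPT}$. With probability at least $1/2$, we obtain a $3$-approximation using $O(d^{2/7-\delta}\log n)\le T$ calls. This contradicts Theorem 1.1. ∎

## A Properties of the Instance

*Proof of Lemma 3.1.* (a) We have $\mathbb E\|A_0\|_F^2=O(nd\sigma^2)$ and $n\ge d^{16}$, so Markov's inequality applies.

(b) Let $\bar x=\frac1d\sum_{j=0}^{k-1}v_j$. The vectors $v_1,\dots,v_{k-1}$ are independent standard Gaussians. With probability $1-O(1/d)$,
$$\langle v_j,\bar x\rangle=1\pm O\big(\sqrt{k\log d/d}\big)\qquad\text{for all }0\le j<k.$$
This bounds the residual of the first row and each $\langle v_j-v_{j-1},\bar x\rangle$. It also gives $|\bar x|^2\le2k/d$.

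The masks are independent of $\bar x$. So with probability $1-O(1/d)$, all of them satisfy $\|\Gamma_{l,\nu}\bar x\|_\infty=O(|\bar x|\sqrt{\log d})$. This bounds the mask rows. Since $\sum_l\mu_l\le2\sigma^2$, it also gives $\|\bar x\|_{\Sigma_u}=O(\sigma|\bar x|\sqrt{\log d})$ for all $u$.

Now condition on the masks, labels, locations and all $v_j$. Each unplanted row and each $q_j$ is a centered Gaussian with covariance at most the corresponding $\Sigma_u$. A union bound over the rows proves (b).

(c) The block $(k,u(k))$ has no planted row. With probability $1-e^{-d}$, the least singular value of $Z_{k,u(k)}$ is at least $\sqrt N/2$. Then $\lambda(x)\ge\|x\|_{\Sigma_{u(k)}}/2\ge|x|/2$.

For the second claim, (2) gives $v_0=v_{k-1}-\sum_ja_j+\sum_jq_j$. Therefore
$$1-\lambda(x)\le\langle v_0,x\rangle\le|\langle v_{k-1},x\rangle|+k\lambda(x)+\Big|\sum_j\langle q_j,x\rangle\Big|.$$
With probability $1-O(1/d)$, the sum of the $c_{j,l}$ over each level-$l$ window has $\ell_1$ norm at most $2r_l\sqrt{t_l}$. Moreover, $\|\Gamma_{l,\nu}x\|_\infty\le\lambda(x)/\sigma$. Such a window thus contributes at most
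$$2\sqrt{\mu_lr_lt_l}\ \lambda(x)/\sigma=2t_l\beta^{3/2}\lambda(x)$$
to the last sum. The total over all windows and levels is at most $2Lk\beta^{3/2}\lambda(x)$. ∎

## B Analysis of Algorithms That Use Only Products

We fix the algorithm's coins. We may assume that it makes exactly $k-1$ calls, the last being a right product with its output. Let $X_j$ be the span of the right vectors in the first $j$ calls. Note that $X_j$ is determined by the first $j-1$ answers.

If the columns of $U$ form an orthonormal basis of $X_{j-1}$, define
$$\mathcal I_j=U(U^\top\Sigma_{u(j)}U)^{-1}U^\top,\qquad\text{so that}\qquad v^\top\mathcal I_jv=\sup_{0\ne x\in X_{j-1}}\frac{\langle v,x\rangle^2}{\|x\|^2_{\Sigma_{u(j)}}}.\tag{3}$$
We set $\mathcal I_j=0$ if $X_{j-1}=\{0\}$. This matrix measures how visible a shift of a row at step $j$ is to the earlier right products.

### B.1 Effect of the masks

**Lemma B.1.** *With probability $1-O(1/d)$, the masks have the following property. For every level $l$ and every $Q$ with at most $d$ columns, $\|Q\|\le1$ and $\|Q\|_F^2\le c_0r_l$, all but a $d^{-2}$ fraction of the labels $\nu$ satisfy*
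$$\|Q^\top(\Gamma_{l,\nu}^\top\Gamma_{l,\nu}/r_l-I)Q\|\le1/2.\tag{4}$$

*Proof.* Fix $Q$. By Fact 2.1 and Hoeffding's inequality, the claim holds with $1/4$ in place of $1/2$, except with probability $e^{-Fd^{-4}/2}=e^{-d^3/2}$.

With probability $1-e^{-\Omega(d)}$, all masks have norm at most $3\sqrt d$. The left side of (4) is then $20d$-Lipschitz in $Q$. A union bound over a $1/(80d)$-net of size $e^{O(d^2\log d)}$ completes the proof. ∎

From now on, we fix masks with this property.

Consider a level-$l$ window whose first step is $j_0$. Let $\Sigma^{>l}$ be $\Sigma_{u(j_0)}$ with the terms of levels $0,\dots,l$ removed. Let $U$ be an orthonormal basis of $X_{j_0-1}$, and set
$$Q=\sqrt{\mu_l}\,U(U^\top\Sigma^{>l}U+\mu_lI)^{-1/2}.$$
Then $\|Q\|\le1$. We call the window *bad* if $\|Q\|_F^2\le c_0r_l$ and its label violates (4) for this $Q$.

**Lemma B.2.** *If no window containing $j$ is bad, then $\|\mathcal I_j\|_F\le\kappa:=2^L\sqrt L/\beta$.*

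*Proof.* Let $X^{(l)}=X_{j_0-1}$, where $j_0$ is the first step of the level-$l$ window containing $j$. Set $X^{(L)}=\{0\}$. Then $X^{(0)}=X_{j-1}$, and $X^{(l+1)}$ is a subspace of $X^{(l)}$ of codimension at most $t_{l+1}$.

Let $S_l'$ be the compression of $\Sigma^{>l}$ to $X^{(l)}$. Let $S_l$ be the same compression with the level-$l$ term added, and let $S_L$ be empty. Since $S_{l+1}$ is a compression of $S_l'$, eigenvalue interlacing gives
$$\operatorname{tr}(S_l'+\mu_lI)^{-a}\le\operatorname{tr}S_{l+1}^{-a}+t_{l+1}\mu_l^{-a}\qquad(a=1,2).\tag{5}$$

We show by downward induction on $l$ that
$$\operatorname{tr}S_l^{-1}\le2\big(\operatorname{tr}S_{l+1}^{-1}+\beta^l\big),\qquad\operatorname{tr}S_l^{-2}\le4\big(\operatorname{tr}S_{l+1}^{-2}+\beta^{-2}\big).\tag{6}$$
The inequalities for the higher levels give $\operatorname{tr}S_{l+1}^{-1}\le L2^L\beta^{L-1}$. By (5),
$$\|Q\|_F^2=\mu_l\operatorname{tr}(S_l'+\mu_lI)^{-1}\le L2^L\beta^{L+l+1}+\beta^{2l+2}=O(r_l/\beta)\le c_0r_l.$$
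The window is not bad, so (4) holds. It implies $S_l\succeq\frac12(S_l'+\mu_lI)$, which together with (5) proves (6).

Finally, $\|\mathcal I_j\|_F^2=\operatorname{tr}S_0^{-2}\le L4^L\beta^{-2}$. ∎

### B.2 Hiding one step

Let $J:\mathbb R^p\to\mathbb R^d$ select the first $d$ coordinates. Planting step $j$ amounts to replacing $Z_{j,u(j)}$ by $Z_{j,u(j)}-e_{i_j}(J^\top v_{j-1})^\top$.

We enlarge the answers to left products. For each block, we reveal the product of its possibly shifted matrix $Z_{j,u}$ with the corresponding part of the left vector. Each $Z_{j,u}$ is then probed as in Lemma 2.3, with right vectors $\Phi_u^\top x$.

Let $\mathbb P_j$ be the experiment in which only steps $1,\dots,j$ are planted. Let $\mathcal F_j$ consist of:

- all window labels and the locations $i_1,\dots,i_j$;
- the matrices $Z_{j',u}$ with $j'<j$;
- the first $j$ answers.

The shifts are determined by the first two items, so Lemma 2.3(a) applies. Under $\mathbb P_j$ and given $\mathcal F_j$, the vector $v_j$ is Gaussian with covariance at most $I$ and mean
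$$m_j=J(Pz_{i_j}+\psi_{i_j}).\tag{7}$$
Here $P$, $z$ and $\psi$ refer to the unshifted matrix $Z_{j,u(j)}$ after $j$ calls. We set $m_0=v_0$.

Let $\mathcal G_j$ be the $\mathcal F_j$-measurable event that no window starting at a step $\le j+1$ is bad and that $m_j^\top\mathcal I_{j+1}m_j\le1$. Since $X_0=\{0\}$, the event $\mathcal G_0$ always holds.

**Lemma B.3.** *For $1\le j\le k-1$, we have $\mathbb P_j[\mathcal G_j]\ge\mathbb P_{j-1}[\mathcal G_{j-1}]-O(1/d)$.*

*Proof.* Write $v=v_{j-1}$ and consider the block $(j,u(j))$. Let $P,\Pi$ be its projectors after $j-1$ calls, and let $P^+,\Pi^+$ be its projectors after $j$ calls. All four are $\mathcal F_{j-1}$-measurable, and $JPJ^\top=\mathcal I_j$.

The first $j-1$ answers determine $\Psi$ and the projected rows $s_i=Pz_i$ of the matrix being probed. Under $\mathbb P_j$ this is the shifted matrix.

*Step 1: a typical history.* Let $\mathcal A$ be the $\mathcal F_{j-1}$-measurable event that $\mathcal G_{j-1}$ holds and, in addition:

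- no window starting at step $j+1$ is bad;
- $\|\Psi\|_F\le d^3$;
- the empirical law of the $s_i$ is within $d^{-2}$ of $\gamma:=N(0,P)$ on every set in Fact 2.2.

Under $\mathbb P_{j-1}$, the label of a window starting at $j+1$ is independent of $X_j$ and of all other labels. So Lemma B.1 controls the first item. Lemma 2.3(b) controls the second, since at most $kd^2\le d^3$ left vectors are used. Fact 2.2, applied to the rows $z_i$, controls the third for all $P$ at once. Hence
$$\mathbb P_{j-1}[\mathcal A]\ge\mathbb P_{j-1}[\mathcal G_{j-1}]-O(d^{-2}).$$
On $\mathcal A$, Lemma B.2 gives $\|\mathcal I_j\|_F\le\kappa$ and $\|\mathcal I_{j+1}\|_F\le\kappa$.

*Step 2: change of measure.* Call an index $i$ *exposed* if $\Pi^+_{ii}>d^5/N$. At most $N/d^2$ indices are exposed. On $\mathcal A$, every other index has $|\psi_i|\le d^{-5/2}$.

Consider the joint law of $\mathcal F_{j-1}$, $v$ and $i_j=i$. Its density under $\mathbb P_j$ with respect to $\mathbb P_{j-1}$ is given by Lemma 2.3(c), with $w=J^\top v$. On $\mathcal A$, for unexposed $i$ and $|v|\le2\sqrt d$, this density is at least $(1-3d^{-2})\,\ell(s_i,v)$, where
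$$\ell(s,v)=\exp\big(-\langle s,PJ^\top v\rangle-\tfrac12v^\top\mathcal I_jv\big).$$

Call a pair $(s,v)$ *good* if
$$|v|\le2\sqrt d\qquad\text{and}\qquad\big|\mathcal I_{j+1}^{1/2}J(s+PJ^\top v)\big|\le1/2.$$
Let $\mathcal B$ be the event that $i_j$ is unexposed and $(s_{i_j},v)$ is good. Let $\mathbb E_v$ denote expectation over the Gaussian law of $v$ given $\mathcal F_{j-1}$ under $\mathbb P_{j-1}$, and define
$$\bar\ell(s)=\mathbb E_v\,\ell(s,v),\qquad\varphi(s)=\mathbb E_v\big[\ell(s,v)\mathbf 1\{(s,v)\text{ good}\}\big]\big/\bar\ell(s).$$
Under $\mathbb P_{j-1}$, the location $i_j$ is uniform and independent of everything else. Therefore
$$\mathbb P_j[\mathcal A\cap\mathcal B]\ge(1-3d^{-2})\,\mathbb E_{j-1}\Big[\mathbf 1_{\mathcal A}\,\frac1N\sum_{i\text{ unexposed}}\bar\ell(s_i)\varphi(s_i)\Big].\tag{8}$$

*Step 3: second moment.* Fix a history in $\mathcal A$. The Gaussian vector $\mathcal I_j^{1/2}v$ has a mean $\eta$ with $|\eta|\le1$. Its covariance has eigenvalues $\omega_a$ with $\sum_a\omega_a^2\le\kappa^2\le1/16$. Let $v'$ be an independent copy of $v$. A Gaussian integration in the eigenbasis gives
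$$\int\bar\ell^2\,d\gamma=\mathbb E\,e^{v^\top\mathcal I_jv'}=\prod_a\frac{\exp(\eta_a^2/(1-\omega_a))}{\sqrt{1-\omega_a^2}}\le5.\tag{9}$$

*Step 4: averaging over the location.* The function $\log\bar\ell$ is a polynomial of degree at most two. The law of $v$ reweighted by $\ell(s,v)/\bar\ell(s)$ is Gaussian. Its mean is affine in $s$, and its covariance does not depend on $s$.

It follows that $\varphi$ is an average of indicators of sets defined by two quadratic inequalities in $s$. Hence $\min(\bar\ell,d)\,\varphi$ is a mixture, of total mass $d$, of indicators of sets in Fact 2.2. We obtain
$$\frac1N\sum_{i\text{ unexposed}}\bar\ell(s_i)\varphi(s_i)\ \ge\ \int\min(\bar\ell,d)\,\varphi\,d\gamma-\frac2d\ \ge\ \int\bar\ell\varphi\,d\gamma-\frac7d.$$
The exposed indices and the empirical error each cost $1/d$, and the second inequality uses (9).

The last integral is the probability that $(\xi-PJ^\top v,\,v)$ is good, where $\xi\sim\gamma$ is independent of $v$. We have
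$$\mathbb E\big|\mathcal I_{j+1}^{1/2}J\xi\big|^2=\operatorname{tr}(\mathcal I_{j+1}\mathcal I_j)\le\kappa^2,$$
so the second condition for being good fails with probability $e^{-\Omega(1/\kappa^2)}\le1/d$. Averaged over histories, the first condition fails with probability at most $\mathbb P_{j-1}[|v|>2\sqrt d]\le e^{-d/2}$. Thus (8) gives
$$\mathbb P_j[\mathcal A\cap\mathcal B]\ge\mathbb P_{j-1}[\mathcal A]-O(1/d).$$

*Step 5: the next call.* We now work under $\mathbb P_j$ with the unshifted matrix $Z_{j,u(j)}$. Let $z$ be its row $i_j$, and let $\psi$ and $\psi^+$ be the corresponding rows of its $\Psi$ after $j-1$ and $j$ calls. Then $Pz=s_{i_j}+PJ^\top v$.

By Lemma 2.3(b), outside an event of probability $O(d^{-2})$, we have $|\psi|,|\psi^+|\le1$ whenever $i_j$ is unexposed. The projector $P^+-P$ has rank at most one. By Lemma 2.3(a), $(P^+-P)z$ is conditionally Gaussian, with mean $(P^+-P)\psi$ and variance at most one. So, outside another event of probability $O(d^{-2})$, it is within $\log d$ of that mean.

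On the rest of $\mathcal A\cap\mathcal B$, equation (7) gives
$$\big|\mathcal I_{j+1}^{1/2}m_j\big|\le\big|\mathcal I_{j+1}^{1/2}JPz\big|+\sqrt\kappa\,\big(|(P^+-P)z|+|\psi^+|\big)\le\tfrac12+\sqrt\kappa\,(2+\log d)\le1.$$
Hence $\mathcal G_j$ holds there. ∎

### B.3 Proof of Lemma 3.2

The instance $A_0$ is the experiment $\mathbb P_{k-1}$. By Lemma B.3, $\mathcal G_{k-1}$ has probability $1-O(k/d)$. The output $x$ lies in $X_{k-1}$, so on this event (3) gives $|\langle m_{k-1},x\rangle|\le\|x\|_{\Sigma_{u(k)}}$.

The output is $\mathcal F_{k-1}$-measurable. Hence $|\langle v_{k-1}-m_{k-1},x\rangle|\le|x|\log d$ with probability $1-O(1/d)$. Lemma 3.1(c) now yields
$$1\le2(1+\log d)\lambda(x)+O(k\beta^{3/2})\lambda(x),$$
which is the claim. ∎

## C Handling Exact Linear System Solves

In this section we prove Lemma 3.3. The notation is independent of Appendices A and B.

Fix $A_0$ and the algorithm's coins, and let $\tau=1/n$. The simulator draws a Gaussian matrix $E$ and runs the algorithm on $M=A_0+\tau E$. It computes a product with $M$ from the same products with $A_0$ and $E$. At each solve, it may modify $E$.

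Let $X$ and $Y$ be the spans of all right and left vectors that the simulator has used. Its *record* consists of the resulting products and its other coins. We maintain two invariants.

1. Given the record, $P_{Y^\perp}EP_{X^\perp}$ is distributed as it would be for a fresh Gaussian matrix, and the rest of $E$ is determined.
2. All earlier answers are correct for every full-rank matrix $M+\Delta$ with $\Delta=P_{Y^\perp}\Delta P_{X^\perp}$.

Product calls preserve both invariants. We show how to answer a solve $(D,c)$ with $O(\log n)$ product calls, while changing the law of $E$ by $O(d^{-7})$ in total variation. Throughout, $\dim X<d$ and $\dim Y<n/2$.

The simulator stops if an operation below is undefined. This can happen only if $M$ is rank deficient, or on events of probability $e^{-\Omega(d)}$ that we discard.

**Step 1: eliminating the known directions.** Choose orthonormal coordinates in which $M=[U,M']$ and $U$ is the known restriction of $M$ to $X$. Multiply $M^\top$ by the columns of $DU$, and enlarge $Y$ accordingly. In Steps 2–5, $X$ and $Y$ denote the spaces at this moment.

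Block elimination reduces the solve to
$$H\xi=c',\qquad H=M'^\top D'M',\qquad D'=D-DU(U^\top DU)^{-1}U^\top D\succeq0.$$
The matrix $D'$, the vector $c'$ and the map from $\xi$ to the full solution are known. They are unaffected by any change $\Delta$ as in invariant 2. If $c'=0$, then $\xi=0$, so assume $c'\ne0$. Let $d'$ be the number of columns of $M'$, and let $E'$ be the corresponding part of $E$.

**Step 2: isolating a Wishart summand.** Let $\theta_1\ge\theta_2\ge\cdots$ and $w_1,w_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the compression of $D'$ to $Y^\perp$. Set $\theta=\theta_{5d}$.

For each $a\le5d$, choose a unit vector in $\operatorname{span}(w_a,w_{a+5d})$ with Rayleigh quotient $\theta$. These vectors form a matrix $V$ with $V^\top V=I$ and $V^\top D'V=\theta I$. The matrix $G_0=V^\top E'$ is Gaussian and independent of $M_1=M'-\tau VG_0$.

Compute $G_0$ and $V^\top D'M_1$ by left products. As a function of the latter, choose $O\in\mathbb R^{5d\times4d}$ with orthonormal columns and $O^\top V^\top D'M_1=0$. Then $G=O^\top G_0$ is a $4d\times d'$ Gaussian matrix, independent of $M_2=M'-\tau VOG$. Since $(VO)^\top D'M_2=0$, we have
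$$H=H_2+\theta\tau^2G^\top G,\qquad H_2=M_2^\top D'M_2.\tag{10}$$
This identity remains valid when $G$ is replaced by any other matrix.

**Step 3: a preconditioner.** Let $P$ project onto the span of $D'^{1/2}w_1,\dots,D'^{1/2}w_{10d}$ and the columns of $D'^{1/2}P_YM'$. Define
$$S=M'^\top D'^{1/2}(I-P)D'^{1/2}M'.$$
The matrix $H-S$ can be computed exactly with $O(d)$ left products. The matrix $S$ does not depend on $G$, and taking $G=0$ shows that $S\preceq H_2$.

Only the part of $M'$ in $\operatorname{span}(w_a:a>10d)$ contributes to $S$. By invariant 1, this part has norm at most $2n$ with probability $1-e^{-d}$. In that case $\|S\|\le4n^2\theta$.

If $\theta=0$, then $S=0$ and we solve the system exactly. Otherwise, rescale $D'$ and $c'$ so that $\theta\tau^2=1$. Then $\|S\|\le\Lambda:=4n^4$.

A Gaussian sketch of $(I-P)D'^{1/2}M'$ with $O(d)$ rows costs one batch of left products. With probability $1-e^{-d}$, it gives a matrix $\widetilde S$ with
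$$\widetilde S-S=S^{1/2}KS^{1/2},\qquad\|K\|\le1/10.$$
We condition on $M_2$ and the sketch, which leaves $G$ Gaussian.

**Step 4: absorbing the residual.** For symmetric $W\succeq I$, define
$$H_W=H_2+W,\qquad\widetilde H_W=H_W+\widetilde S-S,\qquad\xi_W=H_W^{-1}c',\qquad B=S^{1/2}\widetilde H_W^{-1}S^{1/2}.$$
Both inverses have norm at most $1$, and $\|B\|\le10/9$.

Starting from zero, perform $r+1$ steps of the iteration $\xi\leftarrow\xi+\widetilde H_W^{-1}(c'-H_W\xi)$. The result $\widetilde\xi$ and its residual $\rho=c'-H_W\widetilde\xi$ satisfy
$$\rho=S^{1/2}K(BK)^r(I-BK)S^{1/2}\xi_W,\qquad\widetilde\xi=\xi_W-H_W^{-1}\rho.\tag{11}$$
Define the symmetric matrix
$$\Xi(W)=\frac{\rho\widetilde\xi^\top+\widetilde\xi\rho^\top}{\widetilde\xi^\top\widetilde\xi}-\frac{(\rho^\top\widetilde\xi)\,\widetilde\xi\widetilde\xi^\top}{(\widetilde\xi^\top\widetilde\xi)^2}.$$
It satisfies $\Xi(W)\widetilde\xi=\rho$. Thus $\widetilde\xi$ is the exact solution for the matrix $H_2+W+\Xi(W)$.

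We next bound $\Xi$ and its derivative. Add to $W$ a complex symmetric matrix of norm at most $1/(100\Lambda)$. By the resolvent identity, both inverses and $B$ still have norm at most $2$, and $\xi_W$ moves by at most $|\xi_W|/50$. By (11), the new residual has norm at most $\Lambda5^{-r}|\xi_W|$.

Take $r$ to be a sufficiently large constant times $\log n$. The new $\widetilde\xi$ is then within $|\xi_W|/10$ of the real vector $\xi_W$, so $|\widetilde\xi^\top\widetilde\xi|\ge|\xi_W|^2/2$. Hence $\Xi$ is holomorphic on this neighborhood, with norm $O(\Lambda5^{-r})$. Cauchy's estimate bounds its derivative at $W$ by $O(\Lambda^25^{-r})$. Both bounds are at most $d^{-10}$.

**Step 5: the distribution is almost unchanged.** The simulator runs Step 4 with $W=G^\top G$, using $O(\log n)$ product calls. It sets $W'=W+\Xi(W)$ and replaces $G$ by
$$G'=GW^{-1/2}W'^{1/2}.$$
By (10), $\widetilde\xi$ is the exact solution for the modified matrix.

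The matrix $W$ has the Wishart density, proportional to $\det(W)^{(4d-d'-1)/2}e^{-\operatorname{tr}W/2}$. It satisfies $W\succeq I$ with probability $1-e^{-\Omega(d)}$. On this convex set, the bounds of Step 4 show that $W\mapsto W'$ is injective, has Jacobian $1\pm O(d^{-8})$, and changes the density by a factor $1\pm O(d^{-8})$. So the laws of $W'$ and $W$ are within $O(d^{-7})$ in total variation. The polar factor $GW^{-1/2}$ is independent of $W$, so the same bound holds for $G'$ and $G$, and hence for the new and old $E$.

The change to $E$ lies in the part allowed by invariant 2, so earlier answers remain correct. It is determined by the new record, and its columns lie in the new left space, so invariant 1 is preserved. Finally, the simulator forms the full solution $x$ and computes $Mx$ and $M^\top DMx$ for the modified $M$. This puts $x$ in $X$ and $DMx$ in $Y$, which establishes invariant 2 for the new answer.

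After $T$ calls, the final $E$ is within $O(Td^{-7})$ of Gaussian. In particular, the final $M$ is rank deficient with probability $O(Td^{-7})$, so the simulator stops early with probability $O(Td^{-7})$. Otherwise its output is exactly the algorithm's output on the final $M$. This proves Lemma 3.3. ∎
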